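# Optimal Fully Dynamic Algorithms for Submodular Maximization with Multi-Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular maximization (SM) subject to a $d$-knapsack constraint (SMDK) models the selection of a summary under several budgets. Wang, Li and Tan gave algorithms with ratio $\Theta(1/d)$ for SMDK in append-only streams and sliding windows, and asked what is possible under arbitrary insertions and deletions. We answer this question for algorithms that make polylogarithmically many function calls per update.

For one knapsack with arbitrary costs, we maintain a feasible $(1/2-\varepsilon)$-approximate solution. This ratio is optimal, even for a cardinality constraint. For every fixed $d$, we obtain the same ratio if costs are small, or if the budgets may be exceeded by a factor $1+\varepsilon$. If all budgets are strict and costs are at most $\delta<1$, we obtain the ratio $\frac12(1-\frac1r)d^{-1/r}-\varepsilon$, where $r=\lceil1/\delta\rceil$. We prove that this is optimal up to a factor $O(1+\delta^2\log d)$ whenever $1/\delta$ is not an integer. Our bounds on function calls hold in the worst case.

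## 1 Introduction

Summarization, recommendation and influence maximization all select a few elements to maximize a monotone submodular utility. The selection is often limited by several resources at once, such as the number of posts in a digest and their total length. A $d$-knapsack constraint expresses these limits. The available elements also change over time, and it is too expensive to recompute the solution after each change.

Existing algorithms handle either general budgets or general changes. Wang, Li and Tan [19] allow $d$ knapsacks, but elements must leave in their order of arrival, and the ratio is at most $1/(2(1+d))$. They close by posing SMDK under arbitrary insertions and deletions. That model is now well understood for a cardinality constraint: polylogarithmically many function calls per update give the ratio $1/2-\varepsilon$ [5, 15], and no larger constant is possible [7]. The algorithms rely on a single threshold for marginal gains. With several budgets, the right price for each resource depends on the unknown optimum. With unequal costs, a replacement for an optimal element may not fit.

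We address both difficulties. In the following, $n$ is the number of updates, $d$ and $\varepsilon$ are fixed, and the guarantees hold with high probability against an oblivious adversary.

- **Any fixed number of knapsacks.** The algorithm KnapDynamic maintains a $(1/2-\varepsilon)$-approximate solution that uses at most $1+\varepsilon$ times each budget. It makes $O_{d,\varepsilon}(\log^7 n)$ function calls per update. (Theorem 1)
- **One strict knapsack.** With polylogarithmically many calls, it can meet one budget exactly, whatever the costs. This gives the optimal ratio $1/2-\varepsilon$ for a knapsack constraint, also together with any fixed number of cardinality constraints. (Theorem 2 and Corollary 1)
- **Many strict knapsacks.** If costs are at most a fixed $\delta<1$, all budgets can be met with ratio $\frac12(1-\frac1r)d^{-1/r}-\varepsilon$, where $r=\lceil1/\delta\rceil$. This approaches $1/2$ as $\delta\log(2d)\to0$. (Theorem 3)
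- **A lower bound.** The factor $d^{-1/r}$ is unavoidable up to a logarithmic factor. In particular, a ratio independent of $d$ is possible under strict budgets exactly when $\delta=O(1/\log d)$. (Theorem 4)

These results determine which ratios are attainable. The dependence on $d$ and $\varepsilon$ is large, and we make no claim of practical efficiency.

## 2 Related Work

**SM in the batch setting.** Sviridenko [18] obtains the ratio $1-1/e$ for one knapsack. Kulik et al. [14] obtain $1-1/e-\varepsilon$ for any fixed number, in time polynomial of high degree. For linear objectives, Doron-Arad et al. [8] show under Gap-ETH that the ratio drops to $O(1/\sqrt d)$ if the degree must be independent of $d$. They encode an equality by two opposite knapsacks. Our unconditional lower bound combines this encoding with a variant of the matroid rank functions of Balcan and Harvey [4].

**SM in data streams.** Threshold sieves give $1/2-\varepsilon$ under a cardinality constraint [3]. Hajiaghayi et al. [11] recently reached this ratio for one knapsack in append-only streams. For $d$ knapsacks, Yu et al. [20] obtain about $1/(1+2d)$, and Wang et al. [19] obtain about $1/(1+d)$ for small costs. Sliding windows are treated in [10, 19]. Our tree borrows from Huang et al. [12] the idea of branching on the marginal gain of an optimal element. Its prices follow a dual gradient rule of the kind used in online allocation [1].

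**SM under deletions.** Kazemi et al. [13] protect a summary against deletions by sampling from large pools of similar elements and setting small pools aside. Avdiukhin et al. [2] build robust summaries under knapsack constraints, whose size grows with the number of deletions. Fully dynamic algorithms are known for cardinality constraints [5, 15, 16] and matroids [6, 9]. We use the sampling idea of [13], geometric levels as in [15], and background rebuilding as in [17]. To our knowledge, the ratio $1/2-\varepsilon$ was not known in the fully dynamic model even for one knapsack.

The optimality of $1/2$ comes from the following theorem of Chen and Peng [7]. *For every constant $\varepsilon>0$, a randomized algorithm that maintains a $(1/2+\varepsilon)$-approximation under a cardinality constraint needs an amortized number of function calls that is polynomial in $n$.* Our proofs use no other external result.

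## 3 Preliminaries

### 3.1 Monotone Submodular Functions and $d$-knapsack Constraints

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Write $f(P\mid S)=f(P\cup S)-f(S)$. If $X$ is an ordered set, the *weight* $w(v)$ of $v\in X$ is its marginal gain with respect to its predecessors. Submodularity gives

$$w(X)=f(X),\qquad f(Y)\ge w(Y)\quad\text{for all }Y\subseteq X. \tag{1}$$

Each element has a cost vector $c(v)\in[0,1]^d$. A set $S$ is *feasible* if $c_j(S)=\sum_{v\in S}c_j(v)\le1$ for all $j$. Theorem 2 uses a known lower bound $\gamma>0$ on the costs $c_1(v)$. Theorems 3 and 4 use an upper bound $\delta$ on all costs.

### 3.2 SMDK in the Fully Dynamic Model

There are at most $n$ updates, where $n\ge2$ is known. Each update inserts an element, revealing its costs, or deletes one. A reinserted element is treated as a new copy. The sequence is fixed before the algorithm makes its random choices.

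**Definition 1.** Let $A_t$ be the set of active elements after update $t$, and let $\mathrm{OPT}_t$ be the largest utility of a feasible subset of $A_t$. A set $S_t\subseteq A_t$ is *$\theta$-approximate* if $f(S_t)\ge\theta\,\mathrm{OPT}_t$.

We measure an update by its number of *function calls*, that is, evaluations of $f$. A call may involve any elements inserted so far. Memory is not restricted. All other work in our algorithms takes polynomial time for fixed parameters.

**Table 1: Frequently used notation**

| Notation | Description |
|---|---|
| $\xi$ | internal accuracy, $1/\xi=\lceil 23/\varepsilon\rceil$, where $0<\varepsilon\le1/2$ |
| $\alpha=\xi^{-2}$, $\kappa=\xi/d$ | slope and granularity of prices |
| $\sigma=\kappa/\alpha$ | bound on the total scaled cost of a small element |
| $h=4d/(\xi\sigma)$ | number of optimal elements treated individually |
| $\eta=\xi/(3h)$ | gain that closes a buffer; note that $\eta\le\kappa\sigma$ |
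| $H=\lfloor\log_2n\rfloor+1$ | number of levels |
| $T$ | bound on the number of nodes and slots in a tree |

## 4 The Sieve Tree

This section introduces the structure that holds the candidate solutions. Deletions play no role until Section 5. We assume here that $f(\{v\})\le1$ for all elements, which a later rescaling will ensure.

### 4.1 The Algorithmic Description

The tree has a *relaxed mode* and an *exact mode*. The *class* of $v$ is the vector $(\lfloor c_j(v)/\eta\rfloor)_{j\le d}$. In the relaxed mode, $x$ *dominates* $v$ if they have the same class. In the exact mode, we also require $c_1(x)\le c_1(v)$.

A parameter $\beta\in(0,1]$, equal to $1$ in the relaxed mode, defines the scaled costs

$$a(v)=(c_1(v)/\beta,\ c_2(v),\dots,c_d(v)).$$

An element is *small* if $\|a(v)\|_1\le\sigma$. For each $\lambda\in\Lambda=\{\kappa,2\kappa,\dots,3/\xi\}^d$, its *price* is

$$\pi_\lambda(v)=\lambda\cdot a(v)+\xi/n .$$

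Each node of the tree is an ordered set that extends its parent, and it is either *open* or *closed*. A closed node never changes. The root is $\emptyset$ and is closed. A closed node $X$ with $f(X)<1$ is *internal*. As soon as a node $X$ becomes internal, it receives the following.

**Buffers.** For each $\lambda\in\Lambda$ there is an open child $Y=X_\lambda$, initially equal to $X$. While open, $Y$ *wants* every small $v$ with $f(v\mid Y)\ge\pi_\lambda(v)$. A wanted element may be appended to $Y$. The buffer closes once $f(Y)-f(X)\ge\eta$.

**Slots.** For each class $C$ and each $\ell\in\{\eta,2\eta,\dots,1\}$ there is a slot $(X,C,\ell)$ with an initially empty list of *proxies*. The slot *wants* $v$ if $v$ has class $C$, $f(v\mid X)\ge\ell$, and none of its proxies dominates $v$. A wanted element $v$ may be made a proxy. This creates the closed child $X\cup\{v\}$.

The tree may grow by any sequence of these operations. An element can be declared *settled* at any moment when no open buffer and no slot wants it. It remains settled even if a buffer or slot created later wants it.

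### 4.2 Theoretical Analysis

We first show that settled elements need not be examined again, because some node always competes with them (Lemma 1). We then bound the size of the tree (Lemma 2).

Call a pair of disjoint sets $(O_p,O_s)$ *admissible* if $|O_p|\le h$, all elements of $O_s$ are small, and $a_j(O_s)\le1$ for all $j$.

**Lemma 1.** Let $(O_p,O_s)$ be admissible. Suppose that $O=O_p\cup O_s$ consists of at most $n$ settled elements and that $f(O)\le1$. Then the tree has a closed node $X$, partitioned into $X_p$ and $X_s$, such that:

1. $f(X)\ge f(O)/2-3\xi$;
2. the elements of $X_p$ dominate distinct elements of $O_p$;
3. $a_j(X_s)\le a_j(O_s)+3\xi$ for all $j$, and $X_s=\emptyset$ if $O_s=\emptyset$.

*Proof.* We walk down the tree, raising the price of a resource whenever we have spent more of it than $O$ has. The walk is used only in the analysis.

**Pieces.** List $O$ in order of settlement, breaking ties arbitrarily, and cut the list into consecutive pieces. Each element of $O_p$ is a piece by itself. Group the elements of $O_s$ greedily, ending a piece $P$ when $\|a(P)\|_1>\sigma$, when the next element is in $O_p$, or when the list ends. Each such piece has $\|a(P)\|_1\le2\sigma$. There are at most $2h+1+d/\sigma\le3h$ pieces. The *deadline* of a piece is the moment when its last element is settled.

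**Prices.** For $z\in\mathbb R^d$, let $z^+$ be its positive part and define

$$\Pi(z)=\frac\alpha2\|z^+\|_2^2,\qquad \lambda_j(z)=\kappa\lceil\alpha z_j^+/\kappa\rceil+\kappa .$$

The gradient $\alpha z^+$ of $\Pi$ is $\alpha$-Lipschitz. If $u\ge0$ and $\|u\|_1\le2\sigma$, then $\frac\alpha2\|u\|_2^2\le\kappa\|u\|_1$. Since $\alpha z_j^++\kappa\le\lambda_j(z)\le\alpha z_j^++2\kappa$, every such $u$ satisfies

$$\Pi(z+u)-\Pi(z)\le\lambda(z)\cdot u, \tag{2}$$

$$\Pi(z-u)-\Pi(z)\le-\lambda(z)\cdot u+3\kappa\|u\|_1. \tag{3}$$

**The invariant.** Start with $X=\emptyset$, $z=0$ and $G=0$, and process the pieces in order. On finishing a piece $P$, add $f(P\mid X)$ to $G$. If the walk ever reaches a node with $f(X)\ge1$, stop at once. Let $q$ be the number of finished pieces and let $F$ be the set of their elements in $O_s$. We maintain

$$G+\Pi(z)\le f(X)+q\eta+3\kappa\|a(F)\|_1+|F|\xi/n. \tag{4}$$

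The right side is at most $f(X)+5\xi$. Hence, while $f(X)<1$, we have $\Pi(z)\le2$, so $z_j\le2\xi$ and $\lambda(z)\in\Lambda$. We also maintain that the node reached at the end of a piece was closed by the deadline of that piece. Its buffers and slots therefore exist when the elements of the next piece are settled.

**Case 1: $P=\{o\}\subseteq O_p$.** Let $\ell=\eta\lfloor f(o\mid X)/\eta\rfloor$. If $\ell=0$, stay at $X$. Otherwise, the slot of $X$ with the class of $o$ and level $\ell$ did not want $o$ when $o$ was settled. So it already had a proxy $x$ dominating $o$, and we move to $X\cup\{x\}$. In both situations $f(X)$ grows by at least $\ell$ and $G$ by at most $\ell+\eta$. Thus (4) is preserved.

**Case 2: $P\subseteq O_s$.** As long as the buffer $Y=X_{\lambda(z)}$ is closed at the deadline of $P$, add $u=a(Y\setminus X)$ to $z$ and move to $Y$.

Before its last element, $Y$ had gained less than $\eta$, and each of its new elements $v$ gained at least $\kappa\|a(v)\|_1$. Hence $\|u\|_1\le\eta/\kappa+\sigma\le2\sigma$. The move raises $f(X)$ by at least $\lambda(z)\cdot u$, so it preserves (4) by (2).

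Unless the walk stops, we arrive at a buffer $Y=X_{\lambda(z)}$ that is open at the deadline. Consider its contents at that moment, and fix $v\in P$. Among the buffers considered for this piece, take the first that was not closed when $v$ was settled. Its parent was closed, so this buffer existed, was open, and did not want $v$. Its contents at that time are contained in $Y$. Its price vector is at most $\lambda(z)$, because $z$ has only increased during the piece. Therefore $f(v\mid Y)\le\pi_{\lambda(z)}(v)$, and

$$f(P\mid X)\le f(Y\mid X)+f(P\mid Y)\le\eta+\lambda(z)\cdot a(P)+|P|\xi/n.$$

Finish the piece by subtracting $a(P)$ from $z$. By (3), this preserves (4).

**Conclusion.** If the walk stops early, then $f(X)\ge1\ge f(O)$. Otherwise $f(O)\le f(X)+G\le2f(X)+5\xi$. This proves the first claim.

Let $X_p$ and $X_s$ consist of the elements added in Cases 1 and 2 respectively. The second claim holds by construction. Finally, $a(X_s)=a(F)+z$, and $z_j\le2\xi+2\sigma\le3\xi$ even after a last move. If $O_s=\emptyset$, then Case 2 never occurs. ∎

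**Lemma 2.** In the relaxed mode, the number of nodes and slots is at most $T=O_{d,\varepsilon}(1)$. In the exact mode, it is at most $T=O_{d,\varepsilon}(H^{1/\eta})$, provided that every slot has at most $H$ proxies.

*Proof.* A closed node at depth $i$ has utility at least $i\eta$, so the depth is at most $1/\eta$. An internal node has $O_{d,\varepsilon}(1)$ buffers and slots. In the relaxed mode, a slot wants nothing after its first proxy. ∎

## 5 The Fully Dynamic Algorithm

We describe KnapDynamic in Section 5.1 and analyze it in Section 5.2. In Section 5.3 we show how to meet all budgets.

### 5.1 The Algorithmic Description

Lemma 1 allows us to grow the tree in any order. We grow it through $H$ levels. Level $i$ is rebuilt every $2^i$ updates, and makes only choices that the next $O(2^i)$ deletions are unlikely to affect. It passes the elements that it cannot settle to level $i-1$. Put

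$$B=\lceil\log_2(n/\xi)\rceil+1,\qquad L=\lceil4TB\ln(4TH(n+B))\rceil,$$

$$M=24THL/\xi,\qquad N_i=M2^i .$$

**Algorithm 1: Sift at level $i\ge1$**

*Input:* a tree and a set $R$ with $|R|\le N_i$.
*Output:* an extended tree and a set $Q\subseteq R$ of deferred elements.

1. Set $Q=\emptyset$. Pad $R$ to size $N_i$ with dummy elements that nothing wants.
2. Treat each open buffer and each slot once, including those created during this step.
   - **A buffer $Y$.** For $g=0,\dots,B-1$, while $Y$ is open, run the following *phase*. A *candidate* is an element $v\in R\setminus Q$ that $Y$ currently wants and that has $f(v\mid Y)>2^{-g-1}$. Draw uniformly from $R$ with replacement, and append each draw that is a candidate. Stop when $Y$ closes or when $L$ consecutive draws miss. If $Y$ is still open, add all remaining candidates to $Q$.
   - **A slot.** If it wants at most $N_i/(4T)$ elements of $R\setminus Q$, add them all to $Q$. Otherwise add to $Q$ the $N_i/(4T)$ of them with the smallest $c_1$, and make a uniformly random one of these a proxy.
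3. If $|Q|>N_i/4$, the call *fails*. In that case truncate $Q$ to this size.

At level $0$, Sift is deterministic and defers nothing. Each open buffer scans $R$ once and appends the elements that it wants, until it closes. Each slot that wants some element of $R$ takes one with the smallest $c_1$ as a proxy. Newly created buffers and slots are treated in the same way.

**The schedule.** There is a *job* $(i,t)$ for every multiple $t$ of $2^i$. A job with $t\le0$ outputs the initial tree and $Q=\emptyset$. For $t>0$, the *parent* of $(i,t)$ is $(i+1,t')$, where $t'$ is the largest multiple of $2^{i+1}$ with $t'+2^{i+1}\le t$. Thus

$$t-t'<2^{i+2}. \tag{5}$$

The job runs Sift at level $i$ on a copy of its parent's tree and on

$$R=\bigl(Q_{\rm parent}\cup\{\text{elements inserted during }(t',t]\}\bigr)\cap A_t .$$

This input is valid, since $|R|\le N_{i+1}/4+2^{i+2}\le N_i$.

For $i\ge1$, the function calls of job $(i,t)$ are spread evenly over updates $t+1,\dots,t+2^i$. At update $t$, we first advance the running jobs, then start the new ones, and execute job $(0,t)$ completely. Each parent is therefore finished when it is needed. The output of $(0,t)$ is the *current tree*.

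**Instances.** For each power of two $\rho$, an *instance* runs this schedule for the function $f/\rho$ on the elements with

$$\xi\rho/n\le f(\{v\})\le\rho .$$

An instance is created when first needed, and its clock counts only its own updates. In the exact mode, there is an instance for each $\rho$ and each power of two $\beta\in[\gamma,1]$. We run $\lceil2\log_2n\rceil$ independent copies of every instance.

**The solution.** Each node $X$ of a current tree offers the set $X\cap A_t$. Its elements keep their weights from $X$, multiplied by $\rho$. We return the offer of largest weight among those with all costs at most $1+\varepsilon$. In the exact mode, we also require that its first cost is at most $1$. This selection needs no function calls.

### 5.2 Theoretical Analysis

We show that all active elements get settled (Lemma 3) and that deletions remove little weight (Lemma 4). Lemma 5 prepares the optimum for the exact mode. The two theorems then follow.

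Fix one copy of an instance and a time $t$ on its clock. Following parents from $(0,t)$ gives a chain of at most $H$ jobs $(i,t_i)$ with $t_i>0$. Read from the top, the chain is a single history of a growing tree. Each job adds at most one proxy to a slot, so Lemma 2 applies. By (5), $t-t_i<2^{i+2}$.

**Lemma 3.** With probability at least $3/4$, every active element of the instance is settled during this history.

*Proof.* The set of elements wanted by a buffer or slot can only shrink. After a buffer is treated, it is closed or wants nothing in $R\setminus Q$, because every price exceeds $2^{-B}$. After a slot is treated, every element of $R\setminus Q$ that it previously wanted is dominated by its new proxy. So a job that does not fail settles all of $R\setminus Q$ when it ends. At level $0$, it settles all of $R$.

An active element enters the job whose interval $(t_{i+1},t_i]$ contains its insertion. If no job fails, it is passed down until it is settled.

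It remains to bound the probability of failure. Split the draws into *runs*, each ending with an append or with $L$ misses. The chain has at most $HT(n+B)$ runs. Given the past, a run that starts with more than $N_i/(4TB)$ candidates ends with $L$ misses with probability at most

$$e^{-L/(4TB)}\le\frac1{4TH(n+B)}.$$

With probability at least $3/4$ this never happens. Then each buffer and each slot defers at most $N_i/(4T)$ elements, and no job fails. ∎

Let $Z$ be the total weight of all appends and proxies in this history whose element is not in $A_t$. Here weights are measured by $f/\rho$.

**Lemma 4.** $\mathbb E[Z]\le\xi$.

*Proof.* The input of job $(i,t_i)$ lies in $A_{t_i}$. Let $D$ be the set of elements deleted during $(t_i,t]$. It is independent of the random choices, and $|D|\le2^{i+2}$. Each draw of the job therefore lies in $D$ with conditional probability at most $4/M$.

Condition on the history before a buffer is treated. Every candidate in phase $g$ has gain at most $2^{-g}$. For $g=0$ this follows from the scaling, and for $g>0$ it holds because the previous phase deferred its remaining candidates.

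Suppose that phase $g$ appends $m_g$ elements of total weight $W_g$. Then $2^{-g}m_g\le2W_g$, and the phase makes at most $L(m_g+1)$ draws. Also $\sum_gW_g\le1+\eta\le2$. The expected weight appended from $D$ is thus at most

$$\sum_g2^{-g}\cdot\frac4M\cdot L\,\mathbb E[m_g+1]\le\frac{4L}M(4+2)=\frac{24L}M .$$

A new proxy has weight at most $1$. It lies in $D$ with conditional probability at most $4T|D|/N_i\le16T/M\le24L/M$. Level $0$ uses only active elements. Summing over at most $T$ buffers and slots in each of at most $H$ jobs gives $\mathbb E[Z]\le24THL/M=\xi$. ∎

By Lemmas 3 and 4 and Markov's inequality, with probability at least $1/2$ all active elements of the instance are settled and $Z\le4\xi$. We then call the copy *good*.

In the exact mode, proxies cause no excess in the first knapsack. The next lemma makes room for the excess caused by buffers.

**Lemma 5.** Let $O$ be feasible with $f(O)\le1$. There are a power of two $\beta\in[\gamma,1]$ and a pair $(O_p,O_s)$ of subsets of $O$, admissible for this $\beta$, such that $f(O_p\cup O_s)\ge f(O)-8\xi$ and

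$$O_s=\emptyset\quad\text{or}\quad c_1(O_p\cup O_s)\le1-3\xi\beta .$$

*Proof.* Let $s=2/\sigma$. If $|O|\le s/\xi$, take $O_p=O$ and $\beta=1$.

Otherwise, order $O$ by decreasing $c_1$ and use the weights of this order. Among the first $1/\xi$ blocks of $s$ consecutive elements, some block $K$ has weight at most $\xi$. Let $U$ be the part of $O$ before $K$, and let $U'$ be the part after it. Put $b=c_1(K\cup U')$, and choose the power of two $\beta$ with $b\le\beta<2b$. Every $v\in U'$ has $c_1(v)\le b/s\le\xi b$.

Remove elements of $U'$ in increasing order of $w(v)/c_1(v)$ until the remainder $U''$ has $c_1(U'')\le(1-6\xi)b$. If anything was removed, then

$$c_1(U'')\ge(1-7\xi)b\ge(1-7\xi)c_1(U').$$

So the removed weight is at most $7\xi$, and (1) gives $f(U\cup U'')\ge f(O)-8\xi$. Moreover,

$$c_1(U\cup U'')\le c_1(O)-6\xi b\le1-3\xi\beta .$$

Let $O_s$ consist of the small elements of $U''$, and let $O_p$ be the rest of $U\cup U''$. Then $a_j(O_s)\le1$ for all $j$. Each $v\in U''$ has $a_1(v)\le\sigma/2$, so if it is not small, its other costs sum to more than $\sigma/2$. Hence $|O_p|\le s/\xi+2d/\sigma\le h$. ∎

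**Theorem 1.** In the relaxed mode, KnapDynamic maintains $S_t\subseteq A_t$ with $c_j(S_t)\le1+\varepsilon$ for all $j$. With probability at least $1-1/n$,

$$f(S_t)\ge w(S_t)\ge(1/2-\varepsilon)\,\mathrm{OPT}_t\qquad\text{for all }t. \tag{6}$$

It makes $O_{d,\varepsilon}(\log^7n)$ function calls per update in the worst case.

**Theorem 2.** In the exact mode, the same guarantees on $S_t$ hold, and in addition $c_1(S_t)\le1$. The worst-case number of function calls per update is

$$O_{d,\varepsilon}\bigl((\log n)^{O(d^2/\varepsilon^5)}\log(2/\gamma)\bigr).$$

*Proof of Theorems 1 and 2.* Fix $t$ with $\mathrm{OPT}_t>0$, and take $\rho$ with $\mathrm{OPT}_t\le\rho<2\,\mathrm{OPT}_t$. From an optimal solution, remove the elements with $f(\{v\})<\xi\rho/n$. The remaining set $O$ belongs to the instances of scale $\rho$, and $f(O)\ge\mathrm{OPT}_t-\xi\rho$.

In the relaxed mode, let $O_s$ be the small elements of $O$ and let $O_p$ be the others. This pair is admissible, since $|O_p|\le d/\sigma$. In the exact mode, take $\beta$ and the pair from Lemma 5, applied to $f/\rho$.

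With probability at least $1-n^{-2}$, some copy of the corresponding instance is good. Let $X$ be the node that Lemma 1 provides in this copy. A proxy costs at most $\eta$ more than the element it dominates, so

$$c_j(X)\le1+h\eta+3\xi\le1+\varepsilon\qquad\text{for all }j.$$

In the exact mode, $c_1(X_p)\le c_1(O_p)$. If $O_s=\emptyset$, then $X_s=\emptyset$. Otherwise $c_1(X_s)\le c_1(O_s)+3\xi\beta$. In both cases Lemma 5 gives $c_1(X)\le1$.

Thus the offer $X\cap A_t$ meets the cost requirements. Its weight is at least

$$\frac{\mathrm{OPT}_t-9\xi\rho}{2}-3\xi\rho-4\xi\rho\ \ge\ (1/2-23\xi)\,\mathrm{OPT}_t .$$

Now (1) and a union bound over $t$ prove (6).

We next count function calls. Within a phase, an element that has been drawn once is no longer a candidate, so a repeated draw needs no call. A job at level $i$ therefore makes $O(TBN_i)$ calls. At most one job per level is running, so one copy of an instance makes $O(HTBM)=O_{d,\varepsilon}(T^3\log^4 n\,\log(Tn))$ calls per update.

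An update concerns $O_\varepsilon(\log n)$ values of $\rho$, each with $O(\log n)$ copies. In the exact mode there are also $O(\log(2/\gamma))$ values of $\beta$. Lemma 2 and $1/\eta=12d^2/\xi^5$ give the stated bounds. ∎

### 5.3 Meeting All Budgets

A *cardinality constraint* allows at most $k_j$ elements from a specified subset of $V$. It is a knapsack with costs in $\{0,1/k_j\}$.

**Corollary 1.** For one knapsack with arbitrary costs, together with any fixed number of cardinality constraints, a feasible $(1/2-\varepsilon)$-approximate solution can be maintained within the bounds of Theorem 2.

*Proof.* Apply Theorem 2 with the knapsack as the first constraint. Constraint $j\ge2$ is exceeded by at most $\varepsilon k_j$ elements. Removing that many of its lightest elements loses at most an $\varepsilon$ fraction of the weight. Do this for each violated constraint, apply (1), and replace $\varepsilon$ by $\varepsilon/d$. ∎

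This covers the tweet selection problem of [19], which bounds both the number and the total length of the selected tweets. For general knapsacks we use the following lemma.

**Lemma 6.** Suppose that all costs are at most $\delta<1$. Let $r=\lceil1/\delta\rceil$, $s=1-(r-1)\delta>0$ and $0<\mu\le s/4$. Every set $S$ with nonnegative weights and with $c_j(S)\le1+\mu$ for all $j$ has a feasible subset of weight at least

$$\left(\Bigl(1-\frac1r\Bigr)d^{-1/r}-\frac{4d\mu}{s}\right)w(S).$$

*Proof.* Consider each knapsack $j$ that $S$ violates.

**Case 1: fewer than $r$ elements have $c_j(v)\ge\mu$.** The other elements have total cost more than $s$. They contain at least $\lfloor s/(2\mu)\rfloor\ge s/(4\mu)$ disjoint groups, each with cost in $[\mu,2\mu)$. Mark the lightest group. Removing it repairs knapsack $j$ and loses at most $(4\mu/s)w(S)$.

**Case 2: at least $r$ elements have $c_j(v)\ge\mu$.** Let $E_j$ consist of $r$ of them. Removing any element of $E_j$ repairs knapsack $j$.

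Let $W$ be the largest weight of a subset of $S$ that contains no $E_j$ entirely. If Case 2 never occurs, then $W=w(S)$. Otherwise, the $r-1$ heaviest elements form such a subset, so the lightest element of every $E_j$ weighs at most $W/(r-1)$.

Keep each element independently with probability $d^{-1/r}$. Then remove the lightest element of each $E_j$ that was kept entirely. The expected number of such sets is at most $1$, so

$$W\ge d^{-1/r}w(S)-W/(r-1).$$

Hence $W\ge(1-1/r)d^{-1/r}w(S)$. Take a subset attaining $W$ and remove the marked groups. ∎

The subset can be found without function calls, by enumeration over the at most $dr$ elements of the sets $E_j$. Applying Lemma 6 to the output of Theorem 1, run with sufficiently small accuracy, and using (1), gives the following.

**Theorem 3.** Fix $d$, $\varepsilon$ and $\delta<1$, and let $r=\lceil1/\delta\rceil$. If all costs are at most $\delta$, one can maintain a feasible solution that, with probability at least $1-1/n$, has ratio

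$$\frac12\Bigl(1-\frac1r\Bigr)d^{-1/r}-\varepsilon\ \ge\ \frac12-\frac{\delta(1+\ln d)}2-\varepsilon$$

at all times. Each update takes $O_{d,\delta,\varepsilon}(\log^7n)$ function calls in the worst case.

**A comparison with [19].** As $\delta\to0$, the guarantees of KnapStream and KnapWindow tend to $1/(1+d)$ and $1/(2(1+d))$. The guarantee of Theorem 3 tends to $1/2$, and it allows deletions in any order. On the other hand, the algorithms of [19] use sublinear memory and have much smaller constants.

## 6 The Lower Bound

We now show that the loss in Theorem 3 is inherent, even without deletions. We construct many more maximal feasible sets than elements (Section 6.1), and then hide a valuable one among them (Section 6.2).

### 6.1 The Constraints

Fix integers $k>r\ge2$ and a real $\delta>1/r$, and let $m$ be large. The ground set consists of the $n=km^{k-1}$ axis-parallel lines of the grid $[m]^k$. For a point $x$, let $F_x$ be the set of the $k$ lines through $x$. Distinct points share at most one line.

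**Lemma 7.** There are $2\binom kr$ knapsacks with costs in $(0,\delta]$ under which every $F_x$ is feasible, and every feasible set of more than $r$ lines lies in some $F_x$.

*Proof.* A line of direction $i$ specifies every coordinate except the $i$-th. Lines of distinct directions have a common point if and only if each pair agrees on all coordinates that both specify.

Fix a set $I$ of $r$ directions, and consider one line $v_i$ of each direction $i\in I$. For each pair $i<j$ in $I$ and each coordinate outside $\{i,j\}$, take the difference of the values specified by $v_i$ and $v_j$. Multiply these differences by distinct powers of $m$ and add them. The sum has the form $\sum_{i\in I}g_I(v_i)$ for an integer function $g_I$. Each difference has absolute value less than $m$, so the sum is zero exactly when the lines have a common point.

Create two knapsacks for $I$, one for each sign. A line $v$ with direction in $I$ costs

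$$\frac{1-\vartheta/2}{r}\pm\vartheta\,g_I(v),$$

and every other line costs $\vartheta/(2k)$. Choose $\vartheta>0$ so small that all costs are at most $\delta$ and the displayed costs exceed $1/(r+1)$. An inverse polynomial in $m$ suffices.

Each $F_x$ costs at most $1-\vartheta/2+\vartheta/2=1$ in every knapsack.

Conversely, let $S$ be feasible with $|S|>r$. Any $r$ directions together contain at most $r$ lines of $S$, which forces all lines of $S$ to have distinct directions. Any $r$ of them without a common point would cost at least $1+\vartheta/2$ in some knapsack. So every pair agrees on its common coordinates, and all lines of $S$ pass through one point. ∎

### 6.2 The Utility Functions

For $J\subseteq[m]^k$, write $F(J)=\bigcup_{x\in J}F_x$ and $e(J)=k|J|-|F(J)|$.

**Lemma 8.** Every nonempty $J$ satisfies $e(J)\le|J|\log_2|J|$.

*Proof.* We use induction, the case $|J|=1$ being clear. Choose a coordinate $i$ that is not constant on $J$. Split $J$ into nonempty parts $J_1,J_2$ that use disjoint sets of values in this coordinate, with $|J_1|\le|J_2|$. A line meeting both parts has direction $i$, so there are at most $|J_1|$ such lines. Hence

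$$e(J)\le e(J_1)+e(J_2)+|J_1|\le|J_1|\log_2(2|J_1|)+|J_2|\log_2|J_2|\le|J|\log_2|J|.\qquad∎$$

Put $b=\lceil\log_2(2k)\rceil+1$ and

$$\varphi(S,J)=|S\cup F(J)|-(k-b)|J|.$$

By Lemma 8,

$$\varphi(S,J)\ge\varphi(\emptyset,J)=b|J|-e(J)\ge|J|\qquad\text{whenever }|J|\le2k. \tag{7}$$

For $P\subseteq[m]^k$, define

$$f_P(S)=\min\Bigl\{k,\ \min_{J\subseteq P,\ |J|\le k}\varphi(S,J)\Bigr\}.$$

**Lemma 9.** The function $f_P$ is monotone and submodular, and $0\le f_P(S)\le|S|$. Moreover, $f_P(F_x)\le b$ for $x\in P$, and $f_P(F_x)=k$ for $x\notin P$.

*Proof.* Monotonicity is immediate. The two bounds follow from (7) and from the choice $J=\emptyset$.

For submodularity, take sets $S$ and $S'$. If either has value $k$, the required inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain their minima. Counting lines gives

$$\varphi(S,J)+\varphi(S',J')\ge\varphi(S\cup S',J\cup J')+\varphi(S\cap S',J\cap J').$$

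The last term is at least $f_P(S\cap S')$. The term before it is at least $f_P(S\cup S')$, by definition if $|J\cup J'|\le k$, and by (7) otherwise.

If $x\in P$, the choice $J=\{x\}$ gives $f_P(F_x)\le b$. If $x\notin P$, each point of $J\subseteq P$ lies on at most one line of $F_x$. For $|J|\le k$, (7) then gives

$$\varphi(F_x,J)=\varphi(\emptyset,J)+|F_x\setminus F(J)|\ge|J|+(k-|J|)=k.\qquad∎$$

**Theorem 4.** Fix $d\ge2$, an integer $r\ge2$ and $\delta>1/r$. There is $\nu=\nu(d,r)>0$ with the following property. Consider a randomized algorithm for SMDK with costs at most $\delta$ that returns feasible sets and makes $O(n^\nu)$ expected amortized function calls per update. Its expected approximation ratio is

$$O\Bigl(\bigl(1+r^{-2}\log d\bigr)\,d^{-1/r}\Bigr),$$

where the implied constant is absolute.

*Proof.* Let $k=\lfloor(r/e)(d/2)^{1/r}\rfloor$. If $k\le r$, then $d^{1/r}=O(1)$ and there is nothing to prove. Otherwise $2\binom kr\le2(ek/r)^r\le d$. Use the knapsacks of Lemma 7, repeating some to obtain exactly $d$, and insert all $n$ lines. Set $\nu=1/k$.

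Let $f_0$ be $f_P$ for $P=[m]^k$, and let $f_x$ be $f_P$ for $P=[m]^k\setminus\{x\}$. The optimum under $f_x$ is $k$.

For any set $S$, at most $k$ points $x$ have $f_x(S)\ne f_0(S)$. Indeed, if $f_0(S)=k$, then $f_x(S)=k$ for all $x$. Otherwise fix a minimizing $J$ for $f_0(S)$. The two values agree for every $x\notin J$.

Fix the random choices of the algorithm, and suppose that on $f_0$ it makes $q$ calls and finally returns $S$. For all but $kq$ points $x$, it behaves identically on $f_x$. By Lemmas 7 and 9, $f_x(S)\le\max\{r,b\}$ for all but at most one $x$.

Average over the random choices and over a uniform $x$. The expected utility is at most

$$\max\{r,b\}+k\cdot\frac{k\,\mathbb E[q]+1}{m^k}.$$

Since $\mathbb E[q]=O(n^{1+1/k})=O(m^{k-1/k})$, the second term tends to $0$. So for large $m$, some $f_x$ has expected ratio at most $(\max\{r,b\}+1)/k$. Finally, $k=\Theta(rd^{1/r})$ and $b=O(r+r^{-1}\log d)$, which gives the claim. ∎

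If $1/\delta$ is not an integer, Theorems 3 and 4 apply with the same $r=\lceil1/\delta\rceil$, and they differ by a factor $O(1+\delta^2\log d)$. For every $\delta<1$, Theorem 4 applies with $r=\lfloor1/\delta\rfloor+1\le2/\delta$. Hence the best ratio stays bounded away from zero exactly when $\delta\log d$ stays bounded.

## 7 Conclusion

We studied SMDK under arbitrary insertions and deletions, with polylogarithmically many function calls per update. The optimal ratio is $1/2$ for one knapsack. It remains $1/2$ for any fixed number of knapsacks if costs are small or budgets have a little slack. With strict budgets and large costs, the ratio decays polynomially in $d$, with exponent $1/\lceil1/\delta\rceil$ whenever $1/\delta$ is not an integer.

Three questions remain: whether $1/2$ is attainable for two strict knapsacks with arbitrary costs, whether the exponent of $\log n$ in Theorem 2 can be made independent of $\varepsilon$, and whether the logarithmic gap between Theorems 3 and 4 can be closed.
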